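\documentclass[onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,bm}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newcommand{\pfbox}{\hfill\mbox{$\Box$}}
\newcommand{\bT}{\bm T}\newcommand{\bU}{\bm U}\newcommand{\bV}{\bm V}
\newcommand{\bW}{\bm W}\newcommand{\bZ}{\bm Z}\newcommand{\bG}{\bm G}
\newcommand{\bD}{\bm D}\newcommand{\bQ}{\bm Q}\newcommand{\bX}{\bm X}
\newcommand{\bY}{\bm Y}\newcommand{\bH}{\bm H}\newcommand{\bE}{\bm E}
\newcommand{\bPi}{\bm\Pi}\newcommand{\bPhi}{\bm\Phi}
\newcommand{\dd}{{\rm d}}

\begin{document}
\title{\bf Optimal Worst-Case Performance in Multi-Objective Complementary Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Multi-objective complementary control combines a nominal tracking controller with an $\mathcal H_\infty$ controller, and Xu, Chen, Tan, and Zhou bounded its worst-case cost when the disturbance depends on the reference. This paper replaces their bound with the best possible one, for linear plants under the standard regularity assumptions and a known, bounded, stationary reference. Over all deterministic stabilizing controllers with a given nominal response, the infimum of the long-run worst-case cost is the larger of two explicit integrals, one determined by the actuators and the other by the sensors. A controller with one adapted scalar, linear in the observer residual, approaches this value and attains it when the actuator term is strictly larger. The controller keeps the attenuation level and the performance under disturbances orthogonal to the reference. The exact trade-off between nominal and worst-case cost is also derived. For a first-order plant, the worst-case cost of every nominally optimal time-invariant linear design diverges at the optimal $\mathcal H_\infty$ level, while that of the new controller is at most $5/9$.
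\end{abstract}

\section{Introduction}
A tracking system is expected to be accurate under nominal conditions and to tolerate disturbances about which little is known. Two-degree-of-freedom (2DoF) controllers \cite{vid} and generalized internal model control \cite{gimc} assign these tasks to different parts of the controller. The multi-objective complementary control (MOCC) of Xu, Chen, Tan, and Zhou \cite{mocc} makes the assignment systematic. It joins a nominal controller $\bm C$ and a robust controller $\bm K$ so that the reference response is that of $\bm C$ and the disturbance response is that of $\bm K$. For a disturbance orthogonal to the reference, the two costs add \cite[Theorem 1]{mocc}. For a dependent disturbance, \cite[Theorem 2]{mocc} gives a worst-case bound $J_0$, of a type that also occurs in mixed $\mathcal H_2/\mathcal H_\infty$ analysis \cite{zgbd}. This bound couples $\bm C$ and $\bm K$, and it can diverge as $\bm K$ approaches $\mathcal H_\infty$ optimality.

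The worst-case tracking cost alone can be optimized by the game-theoretic designs of Shaked and de Souza \cite{sds}; see also \cite{gershon}. These designs generally give up nominal optimality. Related trade-offs for regulators are studied in \cite{lee}. Adaptation offers another approach. Correlating an error with a reference is the basis of least-mean-square (LMS) feedforward \cite{widrow}, and the LMS algorithm has known $\mathcal H_\infty$ properties \cite{hsk}. The Youla parameter is adapted in \cite{tmm,ssh}, and a scalar gain is tuned from data in \cite{xtc,li}. To the best of our knowledge, none of these works determines how small the worst-case cost can be when the nominal response must be kept and the performance output is not measured.

This paper answers that question under Assumptions \ref{a:plant}--\ref{a:level} below. The answer is $\max\{J_a,J_s\}$, where $J_a$ and $J_s$ are explicit and independent of $\bm K$. The form of this answer is suggested by Parrott's completion theorem \cite{parrott}, and the controller borrows the correlation idea from LMS. The new ingredient is a causal law for a single gain that reaches this value, exactly or within any tolerance, against all disturbances of finite power, including nonstationary ones. The law preserves the decomposition in \cite[Theorem 1]{mocc} and the attenuation level. Like the linear quadratic (LQ) tracking design in \cite{mocc}, it generally uses preview of the reference. A version without preview is also given, and it approaches the same value for periodic and band-limited references.

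Section \ref{s:mot} states the problem and Section \ref{s:str} constructs the controller. Section \ref{s:opt} analyzes its performance and proves optimality. Section \ref{s:front} derives the trade-off, Section \ref{s:ex} contains two examples, and Section \ref{s:con} concludes.

\emph{Notations:} Bold symbols are real rational transfer matrices, and $\bX^*(s)=\bX(-s)'$. The proper ones with no imaginary poles form $\mathcal{RL}_\infty$, and the stable ones among them form $\mathcal{RH}_\infty$. An element of $\mathcal{RL}_\infty$ acts on bounded signals through its feedthrough and its exponentially decaying two-sided kernel. The Euclidean norm is $|\cdot|$. The inner product and norm of $L_2[0,T]$ are $(\cdot,\cdot)_T$ and $\|\cdot\|_T$. The set $\mathcal W$ consists of all locally square-integrable signals on $[0,\infty)$ with $\|w\|_T^2=O(T)$ as $T\to\infty$. It contains the bounded power signals of \cite{mocc}.

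\section{Motivation}\label{s:mot}
Consider the plant of \cite{mocc},
\begin{align}\label{plant}
\dot x=Ax+B_1w+B_2u,\qquad z=C_1(C_2x-r)+D_{12}u,\qquad y=C_2x+D_{21}w,
\end{align}
with disturbance $w\in\mathbb R^{m_1}$ and with $y,r\in\mathbb R^{p_2}$. The plant and all causal filters start at rest.

\begin{assumption}\label{a:plant}
$(A,B_2)$ is stabilizable, $(C_2,A)$ is detectable, $D_{12}'D_{12}>0$, and $D_{21}D_{21}'>0$. For all real $\omega$, the matrices
$\left[\begin{smallmatrix}A-j\omega I&B_2\\C_1C_2&D_{12}\end{smallmatrix}\right]$ and
$\left[\begin{smallmatrix}A-j\omega I&B_1\\C_2&D_{21}\end{smallmatrix}\right]$
have full column rank and full row rank, respectively.
\end{assumption}

\begin{assumption}\label{a:ref}
The reference $r$ is known, bounded, measurable, and zero for $t<0$. Its autocorrelation $\lim_{T\to\infty}\frac1T\int_0^Tr(t+s)r(t)'\dd t$ exists for all $s$ and is continuous.
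\end{assumption}

The spectral measure of $r$ is written $\bm S_{rr}\dd\omega$, with spectral lines allowed. For $\bX,\bY\in\mathcal{RL}_\infty$, define
\begin{align}\label{ip}
\langle\bX,\bY\rangle:=\lim_{T\to\infty}\frac1T(\bX r,\bY r)_T=\frac1{2\pi}\int_{-\infty}^\infty{\rm Trace}[\bm S_{rr}\bX^*\bY]\dd\omega,\qquad \|\bX\|_r^2:=\langle\bX,\bX\rangle .
\end{align}

Choose $F$ and $L$ with $A+B_2F$ and $A+LC_2$ stable. For any input $u$, introduce
\begin{align*}
\dot{\hat x}=A\hat x+B_2u+Lf,\qquad f=C_2\hat x-y,\qquad \nu=u-F\hat x .
\end{align*}
In the coordinates $(\hat x,x-\hat x)$, the plant becomes
\begin{align}\label{youla}
z=\bm Pw+\bU\nu-C_1r,\qquad f=\bV w,
\end{align}
where $\bm P\in\mathcal{RH}_\infty$ and
\begin{align*}
\bU&=(C_1C_2+D_{12}F)(sI-A-B_2F)^{-1}B_2+D_{12},\\
\bV&=-C_2(sI-A-LC_2)^{-1}(B_1+LD_{21})-D_{21}.
\end{align*}
By Assumption \ref{a:plant}, $\bU^*\bU$ and $\bV\bV^*$ are invertible in $\mathcal{RL}_\infty$ \cite{zdg}.

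A \emph{linear time-invariant (LTI) design} is a law $\nu=\bQ f+\bQ_rr$ with $\bQ\in\mathcal{RH}_\infty$ and $\bQ_r\in\mathcal{RL}_\infty$. Stable $\bQ_r$ give all stabilizing finite-dimensional LTI 2DoF controllers \cite{vid}, and general $\bQ_r$ allow preview. In particular, the MOCC controllers of \cite{mocc} are LTI designs. Put
\begin{align*}
\bT_1=\bm P+\bU\bQ\bV,\qquad \bT_2=\bU\bQ_r-C_1 .
\end{align*}
These are the matrices $\bm{T_{z_1w}}$ and $\bm{T_{z_2r}}$ of \cite{mocc}, determined by $\bm K$ and $\bm C$, respectively. The output of the design is $\bT_1w+z_2$, where the nominal output $z_2$ differs from $\bT_2r$ by an exponentially decaying transient.

The comparison class is much larger. An \emph{admissible controller} is any deterministic rule that generates $u$ causally from $y$, possibly using all of $r$, such that for each $w\in\mathcal W$ the loop has a unique solution and $x,u\in\mathcal W$. Then $\nu\in\mathcal W$ as well. Writing $z^0$ for its output when $w=0$, define
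\begin{align}\label{index}
J_{\rm nom}=\limsup_{T\to\infty}\frac{\|z^0\|_T^2}{T},\qquad
J_\gamma=\sup_{w\in\mathcal W}\limsup_{T\to\infty}\frac{\|z\|_T^2-\gamma^2\|w\|_T^2}{T}.
\end{align}

Suppose that $\|\bT_1\|_\infty<\gamma$, and let $\bm\Lambda=(I-\gamma^{-2}\bT_1\bT_1^*)^{-1}$. For $w=\bW r+w_1$ with $\bW\in\mathcal{RL}_\infty$ and $w_1$ orthogonal to $r$, \cite[Theorem 2]{mocc} bounds the cost appearing in $J_\gamma$ by
\begin{align}\label{J0}
J_0=\langle\bT_2,\bm\Lambda\bT_2\rangle .
\end{align}
Equality holds at $w=\widetilde\bW r$ with $\widetilde\bW=\gamma^{-2}\bT_1^*\bm\Lambda\bT_2$, so a smaller bound requires a different controller. The need is greatest for a nearly optimal $\bm K$, whose closed-loop gain is typically close to $\gamma$ over a wide band, making $\bm\Lambda$ large there.

\section{Correlation-Driven Structure}\label{s:str}
Fix an LTI design, and introduce the orthogonal projections
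\begin{align*}
\bPi_a=I-\bU(\bU^*\bU)^{-1}\bU^*,\qquad \bPi_s=I-\bV^*(\bV\bV^*)^{-1}\bV .
\end{align*}
The first selects the outputs that the actuators cannot affect, and the second the disturbances that the sensors cannot see. The matrices
\begin{align*}
\bG_a=\bPi_a\bT_1=\bPi_a\bm P,\qquad \bG_s=\bT_1\bPi_s=\bm P\bPi_s,\qquad \bZ_*=\bPi_a\bT_2=-\bPi_aC_1
\end{align*}
do not depend on the design.

\begin{assumption}\label{a:level}
$\|\bT_1\|_\infty\le\gamma$, $\|\bG_a\|_\infty<\gamma$, and $\|\bG_s\|_\infty<\gamma$.
\end{assumption}

This follows from the hypothesis $\|\bT_1\|_\infty<\gamma$ of \cite{mocc}, and it can also hold at the optimal $\mathcal H_\infty$ level. Assumptions \ref{a:plant}--\ref{a:level} are in force from now on. Define
\begin{align}
\bZ_a&=(I-\gamma^{-2}\bG_a\bG_a^*)^{-1}\bZ_*,&\bW_a&=\gamma^{-2}\bG_a^*\bZ_a,&J_a&=\langle\bZ_*,\bZ_a\rangle,\label{Ja}\\
\bZ_s&=(I-\gamma^{-2}\bG_s\bG_s^*)^{-1}\bT_2,&\bW_s&=\gamma^{-2}\bG_s^*\bZ_s,&J_s&=\langle\bT_2,\bZ_s\rangle.\label{Js}
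\end{align}
Neither $J_a$ nor $J_s$ depends on $\bm K$, and $J_a$ does not depend on $\bm C$.

Since $\bZ_a=\bZ_*+\bG_a\bW_a$, the concave functional below is stationary at $\bW_a$, and
\begin{align}\label{Jamax}
J_a=\|\bZ_a\|_r^2-\gamma^2\|\bW_a\|_r^2=\max_{\bW}\big\{\|\bZ_*+\bG_a\bW\|_r^2-\gamma^2\|\bW\|_r^2\big\}.
\end{align}
Since $\gamma^2\bW_s=\bPi_s\bT_1^*\bZ_s$, we also have $J_s=\|\bZ_s\|_r^2-\gamma^2\|\bW_s\|_r^2$ and
\begin{align}\label{hid}
\bV\bW_s=0,\qquad \bZ_s=\bT_2+\bT_1\bW_s,\qquad \bT_1^*\bZ_s-\gamma^2\bW_s=\bV^*\bPhi,
\end{align}
where $\bPhi:=(\bV\bV^*)^{-1}\bV\bT_1^*\bZ_s$. Thus $\bW_sr$ is the worst invisible disturbance, and $\bPhi$ is the Lagrange multiplier of the constraint that it be invisible.

\begin{definition}
A pair $(\bD,\bW_D)$ in $\mathcal{RL}_\infty$ is a \emph{correction pair} if $\bZ_D:=\bT_2+\bU\bD+\bT_1\bW_D$ satisfies
\begin{align}\label{pair}
\bT_1^*\bZ_D=\gamma^2\bW_D,\qquad\langle\bZ_D,\bU\bD\rangle=0 .
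\end{align}
For such a pair, put $J_D=\|\bZ_D\|_r^2-\gamma^2\|\bW_D\|_r^2$ and $\sigma=\langle\bPhi,\bV\bW_D\rangle$.
\end{definition}

The main example is $(\bD_a,\bW_a)$ with
\begin{align}\label{Da}
\bD_a=-(\bU^*\bU)^{-1}\bU^*(\bT_2+\bT_1\bW_a).
\end{align}
Here $\bZ_D=\bPi_a(\bT_2+\bT_1\bW_a)=\bZ_a$. Hence $\bU^*\bZ_a=0$ and $\bT_1^*\bZ_a=\bG_a^*\bZ_a=\gamma^2\bW_a$, so \eqref{pair} holds and $J_D=J_a$.

\begin{lemma}\label{l:alg}
Every correction pair satisfies
\begin{align}\label{cross}
\langle\bZ_D,\bZ_s\rangle-\gamma^2\langle\bW_D,\bW_s\rangle=J_D,\qquad 2\sigma+J_s-J_D\ge0 .
\end{align}
\end{lemma}

\begin{IEEEproof}
By \eqref{hid} and \eqref{pair}, both sides of the equality are $\langle\bZ_D,\bT_2\rangle$. Put $\bE=\bW_D-\bW_s$, so that $\bZ_D-\bZ_s=\bU\bD+\bT_1\bE$. The equality gives
\begin{align*}
J_s-J_D=\|\bU\bD+\bT_1\bE\|_r^2-\gamma^2\|\bE\|_r^2 .
\end{align*}
Moreover, $\bV^*\bPhi=\gamma^2\bE-\bT_1^*(\bZ_D-\bZ_s)$ and $\bV\bW_s=0$, so
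\begin{align*}
\sigma=\langle\bV^*\bPhi,\bE\rangle=\gamma^2\|\bE\|_r^2-\langle\bU\bD+\bT_1\bE,\bT_1\bE\rangle .
\end{align*}
Therefore $2\sigma+J_s-J_D=\|\bU\bD\|_r^2+\gamma^2\|\bE\|_r^2-\|\bT_1\bE\|_r^2\ge0$.
\end{IEEEproof}

Given a correction pair, choose $t_0\ge1$ and $\varepsilon>0$ with $\varepsilon\ne J_D-J_s$, and set
\begin{align*}
\Delta=J_s+\varepsilon-J_D,\qquad\Delta_+=\max\{\Delta,0\},\qquad\kappa=\sigma+\Delta_+ .
\end{align*}
By partial fractions, write $\bPhi=\bPhi_++\bPhi_-^*$ with $\bPhi_\pm\in\mathcal{RH}_\infty$. The proposed controller is
\begin{align}\label{ctrl}
\left\{\begin{array}{l}
u=F\hat x+\bQ f+\bQ_rr+\theta\,\bD r\\
c=(\bPhi_+r)'f+r'(\bPhi_-f)\\
\varepsilon(t+t_0)\dot\theta=c-\kappa\theta,\qquad\theta(0)=0 .
\end{array}\right.
\end{align}

\begin{remark}
For a given $r$, the scalar $\theta$ is a causal linear function of the residual. Since $f$ does not depend on $u$, the loop always has a unique solution. With $\theta\equiv0$, \eqref{ctrl} is the original design. With $\theta\equiv1$ and $\bD=\bD_a$, it is a minimax tracker in the spirit of \cite{sds}. \pfbox
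\end{remark}

\section{Optimal Complementary Control}\label{s:opt}
\subsection{Performance analysis}
For $\bX\in\mathcal{RL}_\infty$, let $\bX_{[T]}$ be the operator on $L_2[0,T]$ that extends a signal by zero, applies $\bX$, and restricts the result to $[0,T]$. Its adjoint is $(\bX^*)_{[T]}$ and its norm is at most $\|\bX\|_\infty$. For stable $\bX$ it is the usual causal response, and the subscript is dropped. The next lemma allows a slowly varying gain to be moved through a filter.

\begin{lemma}\label{l:slow}
Let $\bX\in\mathcal{RL}_\infty$ and let $h$ be bounded on $\mathbb R$. There is a constant $k$ such that, for all $T$ and all absolutely continuous scalar functions $\mu$,
\begin{align*}
\|\bX_{[T]}(\mu h)-\mu\bX h\|_T\le k\big(|\mu(0)|+|\mu(T)|+\|\dot\mu\|_T\big).
\end{align*}
\end{lemma}

\begin{IEEEproof}
The feedthrough commutes with $\mu$, so only the kernel $\chi$ of $\bX$ matters. Extend $\mu$ to $\mathbb R$ by its endpoint values. Then $\|\mu(\cdot-s)-\mu\|_{L_2(\mathbb R)}\le|s|\|\dot\mu\|_T$. By Minkowski's inequality, the function
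\begin{align*}
t\mapsto\int_{-\infty}^{\infty}\chi(s)\,[\mu(t-s)-\mu(t)]\,h(t-s)\dd s
\end{align*}
has $L_2$ norm at most $\sup|h|\,\|\dot\mu\|_T\int|s|\|\chi(s)\|\dd s$. The values of $\mu h$ outside $[0,T]$ contribute to the convolution at $t\in[0,T]$ at most a constant times $|\mu(0)|e^{-at}+|\mu(T)|e^{-a(T-t)}$, for some $a>0$. Adding the two estimates proves the claim.
\end{IEEEproof}

A signal $w_1\in\mathcal W$ is \emph{orthogonal} to $r$ if $\frac1T\int_0^Tw_1(t)r(t-s)'\dd t\to0$ for every $s$.

\begin{proposition}\label{p:main}
For every correction pair, the controller \eqref{ctrl} is admissible, its nominal output is $z_2$, and the following hold.
\begin{itemize}
\item[(i)] $J_\gamma\le\max\{J_D,J_s+\varepsilon\}$.
\item[(ii)] For every $w\in\mathcal W$, $\|z-z_2\|_T^2\le\gamma^2\|w\|_T^2+o(T)$. If $\|\bT_1\|_\infty<\gamma$ and $t_0$ is sufficiently large, there is $\gamma'<\gamma$ such that $\|z-z_2\|_T\le\gamma'\|w\|_T$ for all $w$ and $T$.
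\item[(iii)] Let $w=\bW r+w_1$, with $\bW\in\mathcal{RL}_\infty$ and $w_1$ orthogonal to $r$. Then $\theta(t)\to\theta_W:=\langle\bPhi,\bV\bW\rangle/\kappa$, and
\begin{align}\label{decomp}
\lim_{T\to\infty}\frac{\|z\|_T^2-\|\bT_1w_1\|_T^2}{T}=\|\bT_2+\bT_1\bW+\theta_W\bU\bD\|_r^2 .
\end{align}
For $\bW=0$, this is the decomposition of \cite[Theorem 1]{mocc}, with both terms unchanged.
\end{itemize}
\end{proposition}

\begin{IEEEproof}
Write $\tau=\varepsilon(t+t_0)$ and $g=\bV^*\bPhi r$. The letter $k$ denotes constants independent of $w$, $T$, and $t_0$.

\emph{Step 1: Bounds on $\theta$.} By Lemma \ref{l:alg},
\begin{align*}
\beta:=2\kappa-\varepsilon=(2\sigma+J_s-J_D)+|\Delta|>0 .
\end{align*}
In particular, $\kappa>0$. From \eqref{ctrl},
\begin{align*}
\frac{\dd}{\dd t}(\tau\theta^2)=-\beta\theta^2+2\theta c\le-\frac\beta2\theta^2+\frac2\beta c^2 .
\end{align*}
As $r$ is bounded, $\|c\|_T\le k\|w\|_T$. Integrating and using $\tau\dot\theta=c-\kappa\theta$ gives
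\begin{align}\label{theta}
\|\theta\|_T+\|\tau\dot\theta\|_T+\sqrt{\tau(T)}\,|\theta(T)|\le k\|w\|_T .
\end{align}
Thus $\nu\in\mathcal W$ whenever $w\in\mathcal W$, which proves admissibility. Also, $\theta=0$ when $w=0$.

\emph{Step 2: Error terms.} To treat (i) and (ii) together, let $\iota\in\{0,1\}$ and put
\begin{align*}
\lambda=\iota-\theta,\qquad\zeta=\bT_1w+\iota z_2+\bU(\theta\bD r).
\end{align*}
Then $\zeta=z$ for $\iota=1$, and $\zeta=z-z_2$ for $\iota=0$. Call a scalar quantity \emph{negligible} if it has the following two properties:
\begin{itemize}
\item it is $o(T)$ for each fixed $t_0$ and $w\in\mathcal W$;
\item when $\iota=0$, its absolute value is at most $\eta(t_0)\|w\|_T^2$ for all $w$ and $T$, where $\eta(t_0)\to0$ as $t_0\to\infty$.
\end{itemize}
Equality up to a negligible quantity is written $\simeq$.

Let $\delta_T=\iota+|\theta(T)|+\|\dot\theta\|_T$. By \eqref{theta}, $\delta_T\le\iota+kt_0^{-1/2}\|w\|_T$. For each fixed $T'>0$, \eqref{theta} also gives
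\begin{align*}
\|\dot\theta\|_T\le\|\dot\theta\|_{T'}+k\|w\|_T/T',\qquad|\theta(T)|\le k\|w\|_T/\sqrt T .
\end{align*}
Hence $\delta_T=o(\sqrt T)$ for $w\in\mathcal W$. For signals, write $a\approx b$ if $\|a-b\|_T\le k\delta_T$. All signals in Step 3 have norm at most $k(\|w\|_T+\iota\sqrt T+\delta_T)$. Replacing $a$ by $b$ in an inner product therefore causes a negligible error.

Next, let $\bX,\bY\in\mathcal{RL}_\infty$ be fixed and let $\mu_1,\mu_2\in\{\lambda,\theta\}$. We claim that
\begin{align}\label{avg}
(\mu_1\bX r,\mu_2\bY r)_T\simeq\langle\bX,\bY\rangle\int_0^T\mu_1\mu_2\,\dd t .
\end{align}
The function $R(t)=(\bX r,\bY r)_t-t\langle\bX,\bY\rangle$ is Lipschitz and $o(t)$. So $e=|R|/\tau$ tends to zero as $t\to\infty$, and $\sup_te(t)\to0$ as $t_0\to\infty$. The error in \eqref{avg} is $\int_0^T\mu_1\mu_2\dot R\,\dd t$. Integration by parts bounds its absolute value by
\begin{align*}
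e(T)\tau(T)(\iota+|\theta(T)|)^2+2\int_0^Te\,|\tau\dot\theta|\,(\iota+|\theta|)\dd t .
\end{align*}
This is negligible by \eqref{theta} and the Cauchy--Schwarz inequality. For the $o(T)$ property, split the integral at a time after which $e$ is small.

Finally, for any absolutely continuous $\mu$,
\begin{align*}
\int_0^T\mu c\,\dd t=\big((\bV^*)_{[T]}(\mu\bPhi_+r)+(\bV^*\bPhi_-^*)_{[T]}(\mu r),\,w\big)_T .
\end{align*}
Lemma \ref{l:slow} then gives
\begin{align}\label{corr}
\Big|\int_0^T\mu c\,\dd t-(\mu g,w)_T\Big|\le k\big(|\mu(0)|+|\mu(T)|+\|\dot\mu\|_T\big)\|w\|_T .
\end{align}

\emph{Step 3: Completion of squares.} We expand the cost around a disturbance that moves with $\theta$ along the line through the two worst cases. Put
\begin{align*}
\bar w=\lambda\bW_sr+\theta\bW_Dr,\qquad\bar z=\lambda\bZ_sr+\theta\bZ_Dr,\qquad\tilde w=w-\bar w .
\end{align*}
Lemma \ref{l:slow}, \eqref{hid}, \eqref{pair}, and $\lambda+\theta=\iota$ give
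\begin{align*}
\zeta\approx\bT_1\tilde w+\bar z,\qquad(\bT_1^*)_{[T]}\bar z-\gamma^2\bar w\approx\lambda g .
\end{align*}
Consequently,
\begin{align}\label{expand}
\|\zeta\|_T^2-\gamma^2\|w\|_T^2\simeq{}&\|\bT_1\tilde w\|_T^2-\gamma^2\|\tilde w\|_T^2+\|\bar z\|_T^2-\gamma^2\|\bar w\|_T^2\notag\\
&+2(\lambda g,w)_T-2(\lambda g,\bar w)_T .
\end{align}
By \eqref{avg}, \eqref{cross}, and $2\lambda\theta+\theta^2=\iota-\lambda^2$,
\begin{align*}
\|\bar z\|_T^2-\gamma^2\|\bar w\|_T^2\simeq\int_0^T\big[\iota J_D+\lambda^2(J_s-J_D)\big]\dd t .
\end{align*}
By \eqref{avg} and $\bV\bW_s=0$, $(\lambda g,\bar w)_T\simeq\sigma\int_0^T\lambda\theta\,\dd t$. By \eqref{corr}, $c=\kappa\theta-\tau\dot\lambda$, and integration by parts,
\begin{align*}
2(\lambda g,w)_T\simeq2\int_0^T\lambda c\,\dd t=\int_0^T\big[2\kappa\lambda\theta+\varepsilon\lambda^2\big]\dd t+\iota\tau(0)-\tau(T)\lambda(T)^2 .
\end{align*}
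The term $\iota\tau(0)$ is negligible and the last term is nonpositive. Substitution in \eqref{expand} shows that, up to a negligible quantity,
\begin{align}\label{key}
\|\zeta\|_T^2-\gamma^2\|w\|_T^2\le-(\gamma^2-\|\bT_1\|_\infty^2)\|\tilde w\|_T^2+\int_0^T\big[\iota J_D+\Delta\lambda^2+2\Delta_+\lambda\theta\big]\dd t .
\end{align}

\emph{Step 4: Proof of (i) and (ii).} For $\iota=1$, the integrand in \eqref{key} is at most
\begin{align*}
J_D+\Delta_+(1-\theta^2)\le\max\{J_D,J_s+\varepsilon\},
\end{align*}
which proves (i). For $\iota=0$, it equals $-|\Delta|\theta^2$, which proves the first part of (ii). Suppose also that $\|\bT_1\|_\infty<\gamma$. Since $\Delta\neq0$ and $\|w\|_T\le\|\tilde w\|_T+k\|\theta\|_T$, the right side of \eqref{key} is at most $-k_0\|w\|_T^2$, with $k_0>0$ independent of $t_0$. Taking $t_0$ so large that $\eta(t_0)<k_0$ completes (ii).

\emph{Step 5: Proof of (iii).} Dominated convergence in the convolution integral gives $(\bX r,w_1)_T=o(T)$ for every $\bX\in\mathcal{RL}_\infty$. By \eqref{corr} with $\mu=1$, it follows that $\int_0^tc=\kappa\theta_Wt+o(t)$. With $q=\kappa/\varepsilon>0$,
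\begin{align*}
\theta(t)=\frac1{\varepsilon(t+t_0)^{q}}\int_0^t(s+t_0)^{q-1}c(s)\dd s,
\end{align*}
and integration by parts yields $\theta(t)\to\theta_W$. Thus $z-\bT_1w_1-\bX r\to0$, where $\bX=\bT_2+\bT_1\bW+\theta_W\bU\bD$. By Lemma \ref{l:slow} with $\mu=1$,
\begin{align*}
(\bT_1w_1,\bX r)_T=(w_1,\bT_1^*\bX r)_T+O(\|w_1\|_T)=o(T),
\end{align*}
and \eqref{decomp} follows.
\end{IEEEproof}

\subsection{Optimality among all controllers}
The lower bounds rest on two limitations shared by all controllers.

\begin{lemma}\label{l:low}
Let $\bX,\bW\in\mathcal{RL}_\infty$.
\begin{itemize}
\item[(i)] For every $\nu\in\mathcal W$, $\liminf_{T\to\infty}\frac1T\|\bX r+\bU\nu\|_T^2\ge\|\bPi_a\bX\|_r^2$.
\item[(ii)] If $\bV\bW=0$, there is a bounded disturbance $w$ such that, for every admissible controller, $w-\bW r$ and $z-z^0-\bG_s\bW r$ decay exponentially.
\end{itemize}
\end{lemma}

\begin{IEEEproof}
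(i) Put $h=\bPi_a\bX r$. Since $\bU^*\bPi_a=0$, Lemma \ref{l:slow} with $\mu=1$ gives $(\bU\nu,h)_T=O(\|\nu\|_T)=o(T)$. The claim follows from \eqref{ip} and
\begin{align*}
\|\bX r+\bU\nu\|_T^2\ge2(\bX r+\bU\nu,h)_T-\|h\|_T^2 .
\end{align*}

(ii) Choose a stable scalar $\bm b$ with $\bm b^*\bm b=1$ and $\bm b\bW\in\mathcal{RH}_\infty$. Let $w$ be the causal response of $\bm b\bW$ to the restriction of $\bm b^*r$ to $t\ge0$. Then $w-\bW r$ decays exponentially, and $f=\bV w$ is identically zero. For any input $u$, we therefore have $y=C_2\hat x$ and $\dot{\hat x}=A\hat x+B_2u$, exactly as when $w=0$. By uniqueness, the controller produces the same $u$ and $\nu$ in both cases. Hence $z=z^0+\bm Pw$, and it remains to note that $\bm P\bW=\bm P\bPi_s\bW=\bG_s\bW$.
\end{IEEEproof}

By part (i), the least nominal cost is $J_*=\|\bZ_*\|_r^2$. It is attained by the LQ optimal feedforward $\bQ_r=(\bU^*\bU)^{-1}\bU^*C_1$, for which $\bT_2=\bZ_*$. The main result can now be stated.

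\begin{theorem}\label{t:main}
Let Assumptions \ref{a:plant}--\ref{a:level} hold. Over all admissible controllers whose nominal output satisfies $\|z^0-\bT_2r\|_T^2=o(T)$,
\begin{align}\label{main}
\inf J_\gamma=\max\{J_a,J_s\}.
\end{align}
The controller \eqref{ctrl} with the pair $(\bD_a,\bW_a)$ satisfies $J_\gamma\le\max\{J_a,J_s+\varepsilon\}$ and has properties (ii) and (iii) of Proposition \ref{p:main}. It attains the infimum if $J_s<J_a$ and $\varepsilon<J_a-J_s$.

If $\|\bT_1\|_\infty<\gamma$, then $\max\{J_a,J_s\}\le J_0$, and the inequality is strict whenever $\|\bV\widetilde\bW\|_r>0$ and $\|\bU\bD_a\|_r>0$.
\end{theorem}

\begin{IEEEproof}
Take $w=\bW_ar$ for $t\ge0$. Up to a decaying transient, $z=(\bm P\bW_a-C_1)r+\bU\nu$, and $\bPi_a(\bm P\bW_a-C_1)=\bZ_a$. Lemma \ref{l:low}(i) and \eqref{Jamax} give
\begin{align}\label{lowa}
J_\gamma\ge J_a\quad\text{for every admissible controller.}
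\end{align}
Next apply Lemma \ref{l:low}(ii) with $\bW=\bW_s$. For a controller with the prescribed nominal output, $\|z-\bZ_sr\|_T^2=o(T)$, so $J_\gamma\ge J_s$. Proposition \ref{p:main} supplies the matching upper bound as $\varepsilon\to0$, together with the other claims about \eqref{ctrl}.

For the comparison, let $\mathcal J(\bW)=\|\bT_2+\bT_1\bW\|_r^2-\gamma^2\|\bW\|_r^2$. Completing the square as in \cite{mocc} gives
\begin{align*}
\mathcal J(\bW)\le J_0-(\gamma^2-\|\bT_1\|_\infty^2)\|\bW-\widetilde\bW\|_r^2 .
\end{align*}
Thus $J_s=\mathcal J(\bW_s)\le J_0$, and equality forces $\|\bV\widetilde\bW\|_r=\|\bV\bW_s\|_r=0$. Also, $\bT_2+\bT_1\bW_a=\bZ_a-\bU\bD_a$ and $\bU^*\bZ_a=0$, so $J_a+\|\bU\bD_a\|_r^2=\mathcal J(\bW_a)\le J_0$.
\end{IEEEproof}

\begin{remark}
No model of the dependence of $w$ on $r$ is needed, so plant uncertainty is covered. Suppose that a well-posed perturbation loop enforces $\|w\|_T\le\rho\|z\|_T$ for all $T$, with $\rho\gamma<1$. If $\|\bT_1\|_\infty<\gamma$ and $t_0$ is large, Proposition \ref{p:main}(ii) gives $(1-\rho\gamma)\|w\|_T\le\rho\|z_2\|_T$. Hence $w\in\mathcal W$, and
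\begin{align*}
\limsup_{T\to\infty}\frac{\|z\|_T^2}{T}\le\frac{\max\{J_a,J_s+\varepsilon\}}{1-\rho^2\gamma^2}.
\end{align*}
The perturbation may be nonlinear and time-varying. \pfbox
\end{remark}

\begin{remark}
In \cite[Remark 9]{mocc}, the cost under a dependent disturbance is bounded by the nominal cost plus $\|\bT_1\|_\infty^2$ times the disturbance power. That estimate omits a cross term. For the LQ design it would imply $J_a\le J_*$ on taking $w=\bW_ar$, whereas \eqref{Ja} gives $J_a\ge J_*+\gamma^{-2}\|\bG_a^*\bZ_*\|_r^2$. Theorems 1 and 2 of \cite{mocc} are not affected. \pfbox
\end{remark}

\subsection{A design without preview}
In \eqref{ctrl}, only $\bQ_r$ and $\bD$ can require future values of $r$. The next result concerns a causal nominal controller, as in the statement of \cite[Theorem 2]{mocc}.

\begin{proposition}\label{p:causal}
Let $\|\bT_1\|_\infty<\gamma$ and $\bQ_r\in\mathcal{RH}_\infty$, and put
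\begin{align*}
N(\bD)=\langle\bT_2+\bU\bD,\bm\Lambda(\bT_2+\bU\bD)\rangle,\qquad J_c=\inf_{\bD\in\mathcal{RH}_\infty}N(\bD)\le J_0 .
\end{align*}
For every $\delta>0$, there is a controller \eqref{ctrl} that is causal in $r$ and has $J_\gamma\le\max\{J_c,J_s\}+\delta$. Moreover, $J_c=J_a$ if the density $\varphi$ of the absolutely continuous part of ${\rm Trace}\,\bm S_{rr}\dd\omega$ satisfies
\begin{align}\label{szego}
\int_{-\infty}^{\infty}\frac{\log\varphi(\omega)}{1+\omega^2}\dd\omega=-\infty .
\end{align}
This includes sums of sinusoids, periodic references, and references with a band-limited power spectrum.
\end{proposition}

\begin{IEEEproof}
Given $\bD_0\in\mathcal{RH}_\infty$, let the real number $\alpha$ minimize the nonnegative quadratic $N(\alpha\bD_0)$. Put $\bD=\alpha\bD_0$ and $\bW_D=\gamma^{-2}\bT_1^*\bm\Lambda(\bT_2+\bU\bD)$. Then $\bZ_D=\bm\Lambda(\bT_2+\bU\bD)$, and stationarity in $\alpha$ gives $\langle\bZ_D,\bU\bD\rangle=0$. This is a correction pair with $J_D=N(\bD)\le N(\bD_0)$, so Proposition \ref{p:main} proves the first claim.

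Since $\bm\Lambda(\bT_2+\bU\bD_a)=\bZ_a$ and $\bU^*\bZ_a=0$, the minimum of $N$ over $\mathcal{RL}_\infty$ is $N(\bD_a)=J_a$. The Szeg\H o--Kolmogorov theorem \cite[Chapter 4]{hoffman}, transferred to the half-plane, states that under \eqref{szego} the polynomials in $(1-s)/(1+s)$ are dense in $L_2({\rm Trace}\,\bm S_{rr}\dd\omega)$. Apply this to the entries of $\bD_a$. By conjugate symmetry, the approximants can have real coefficients. They converge to $\bD_a$ in $\|\cdot\|_r$, and $N$ is continuous in this seminorm.
\end{IEEEproof}

\section{Exact Trade-off Between Nominal and Worst-Case Performance}\label{s:front}
When $J_s>J_a$, a smaller worst-case cost requires a change of the nominal response. To quantify this, put $\bH=(I-\bPi_a)\bG_s$ and, for $0\le p\le1$,
\begin{align*}
\bY_p=(\gamma^2I-\bG_s^*\bG_s+p\bH^*\bH)^{-1}\bG_s^*\bZ_*,\qquad\psi(p)=\langle\bZ_*,\bG_s\bY_p\rangle .
\end{align*}
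The inverted matrix is uniformly positive definite and commutes with $\bPi_s$. Hence $\bY_p$ is continuous in $p$, and $\bV\bY_p=0$.

\begin{theorem}\label{t:front}
Let Assumptions \ref{a:plant}--\ref{a:level} hold. Consider the pairs $(a,b)$ for which some admissible controller has $J_{\rm nom}\le a$ and $J_\gamma\le b$. The closure of this set is described by
\begin{align}\label{region}
b\ge J_a,\qquad(1-p)a+pb\ge J_*+p\psi(p)\quad\text{for all }p\in[0,1].
\end{align}
Every point of \eqref{region} is approached by controllers of the form \eqref{ctrl} with the given $\bQ$.
\end{theorem}

\begin{IEEEproof}
The condition $b\ge J_a$ is necessary by \eqref{lowa}. Fix $p$, apply Lemma \ref{l:low}(ii) to $\bY_p$, and put $h=\bG_s\bY_pr$. The identity
\begin{align}\label{var}
(1-p)|z^0|^2+p|z^0+h|^2=|z^0+ph|^2+p(1-p)|h|^2
\end{align}
and Lemma \ref{l:low}(i) give
\begin{align}\label{dual}
(1-p)J_{\rm nom}+pJ_\gamma
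&\ge\|\bZ_*+p\bPi_a\bG_s\bY_p\|_r^2+p(1-p)\|\bG_s\bY_p\|_r^2-p\gamma^2\|\bY_p\|_r^2\notag\\
&=J_*+2p\psi(p)-p\langle\bY_p,(\gamma^2I-\bG_s^*\bG_s+p\bH^*\bH)\bY_p\rangle\notag\\
&=J_*+p\psi(p).
\end{align}
This proves necessity.

For sufficiency, choose $\bQ_r=(\bU^*\bU)^{-1}\bU^*(C_1-p\bG_s\bY_p)$, so that $\bT_2=\bZ_*-p\bH\bY_p$. Its nominal cost is $n(p)=J_*+p^2\|\bH\bY_p\|_r^2$. Denote its value of $J_s$ by $m(p)$. Since $\bG_s^*\bH=\bH^*\bH$, we have $\bG_s^*(\bT_2+\bG_s\bY_p)=\gamma^2\bY_p$. Therefore $\bW_s=\bY_p$ and
\begin{align*}
m(p)=\|\bT_2+\bG_s\bY_p\|_r^2-\gamma^2\|\bY_p\|_r^2 .
\end{align*}
In particular, $m(0)=J_*+\psi(0)$. Also $\bT_2+p\bG_s\bY_p=\bZ_*+p\bPi_a\bG_s\bY_p$, so \eqref{var} and the calculation in \eqref{dual} give
\begin{align}\label{tight}
(1-p)n(p)+pm(p)=J_*+p\psi(p).
\end{align}
At $p=1$, $\bT_2+\bG_s\bY_1=\bZ_*+\bG_a\bY_1$, so $m(1)\le J_a$ by \eqref{Jamax}.

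Let $(a,b)$ satisfy \eqref{region}. By Theorem \ref{t:main}, it suffices to find $p$ with $n(p)\le a$ and $m(p)\le b$. Setting $p=0$ in \eqref{region} shows that $a\ge J_*$, which leaves three cases.
\begin{itemize}
\item If $a\ge n(1)$, take $p=1$.
\item If $J_*<a<n(1)$, continuity gives $p\in(0,1)$ with $n(p)=a$. Then \eqref{region} and \eqref{tight} give $b\ge m(p)$.
\item If $a=J_*$, then $b\ge J_*+\psi(p)$ for all $p>0$. Hence $b\ge m(0)$, and $p=0$ works.
\end{itemize}
This proves sufficiency.
\end{IEEEproof}

\begin{remark}
The two separate optima $J_*$ and $J_a$ are attained by one controller if $J_*+\psi(0)<J_a$. They can be approached together if equality holds, and they are incompatible if $J_*+\psi(0)>J_a$. When $m_1=p_2$, as in the example of \cite{mocc}, $\bPi_s=0$ and $\psi\equiv0$. Then \eqref{region} is the quadrant $a\ge J_*$, $b\ge J_a$, so there is no trade-off even for dependent disturbances. \pfbox
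\end{remark}

\section{Examples}\label{s:ex}
\subsection{An unbounded improvement over LTI designs}
Consider
\begin{align*}
\dot x=u-6w,\qquad y=x+5w,\qquad z=[\,x-r\;\;\;u\,]' .
\end{align*}
Let $r$ be bounded with $\bm S_{rr}=2/(1+\omega^2)$. Almost every path of a $\pm1$ random telegraph signal with switching rate $1/2$ is such a reference. With $F=-2$ and $L=-1$,
\begin{align*}
\bU=\frac1{s+2}\begin{bmatrix}1\\s\end{bmatrix},\qquad\bV=\frac{6-5s}{s+1},\qquad\bZ_*=\frac1{1-s^2}\begin{bmatrix}s^2\\s\end{bmatrix}.
\end{align*}
The choice $\bQ=2$ is the feedback $u=-2y$. Its disturbance response is
\begin{align*}
\bT_1^\circ=\frac1{s+2}\begin{bmatrix}-16\\12-10s\end{bmatrix},\qquad|\bT_1^\circ(j\omega)|\equiv10 .
\end{align*}
Furthermore, $\bG_s=0$, $|\bG_a|^2=36/(1+\omega^2)$, and $|\bZ_*|^2=\omega^2/(1+\omega^2)$. Thus Assumption \ref{a:level} holds for all $\gamma\ge10$. With $\bT_2=\bZ_*$, Theorem \ref{t:main} gives a controller with
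\begin{align}\label{exval}
J_{\rm nom}=J_*=\frac12,\qquad J_\gamma=J_a=\frac1{1+\sqrt{1-36/\gamma^2}}\le\frac59 .
\end{align}
At $\gamma=10$, one finds $\sigma=1/18$. With $\varepsilon=1/36$, the controller is
\begin{gather*}
u=-2y+\bQ_rr+\theta\bD_ar,\qquad(t+t_0)\dot\theta=36(\bPhi r)f-2\theta,\\
\bQ_r=\frac{s+2}{1-s^2},\qquad\bD_a=\frac{3s(2-s)}{(1-s^2)(4-5s)},\qquad\bPhi=\frac{6s}{(s+1)(5s+6)} .
\end{gather*}
Near this level, no other choice of $\bm K$ in MOCC comes close to \eqref{exval}.

\begin{proposition}
In this example, every LTI design with $J_{\rm nom}=1/2$ has $J_{10}=\infty$ and
\begin{align*}
J_\gamma\ge\frac12+\frac{0.9}{\gamma^2-100}\qquad\text{for all }\gamma>10 .
\end{align*}
\end{proposition}

\begin{IEEEproof}
Since $\bm S_{rr}>0$, nominal optimality forces $\bT_2=\bZ_*$. We may assume $\|\bT_1\|_\infty\le\gamma$, since otherwise sinusoids of large amplitude give $J_\gamma=\infty$. Introduce the weight
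\begin{align*}
\bm\rho=\frac{4-s^2}{(16-25s^2)(36-25s^2)},\qquad\frac1{2\pi}\int_{-\infty}^\infty\bm\rho(j\omega)\dd\omega=\frac{31}{15000},
\end{align*}
which is positive on the imaginary axis. As $\bT_1-\bT_1^\circ=\bU(\bQ-2)\bV$,
\begin{align*}
\bm\rho\,(\bT_1^\circ)^*(\bT_1-\bT_1^\circ)=\frac{-2(s+2)(\bQ-2)}{(5s+4)(5s+6)(s+1)} .
\end{align*}
This function is stable with relative degree at least two, so its integral over the imaginary axis vanishes. Hence $\int\bm\rho|\bT_1|^2\dd\omega\ge100\int\bm\rho\,\dd\omega$. In particular, $10$ is the optimal $\mathcal H_\infty$ level.

Now take $\bW=-1/(s+1)$. Comparing coefficients of powers of $\omega^2$ shows that $\bm S_{rr}|\bW|^2\le300\bm\rho$. Therefore
\begin{align*}
\gamma^2\|\bW\|_r^2-\|\bT_1\bW\|_r^2\le\frac{300}{2\pi}\int_{-\infty}^\infty\bm\rho\,(\gamma^2-|\bT_1|^2)\dd\omega\le0.62(\gamma^2-100).
\end{align*}
For every $\bQ$, $\bZ_*^*\bT_1=-6s/(1-s^2)$, which gives $\langle\bZ_*,\bT_1\bW\rangle=3/4$. The disturbances $w=\alpha\bW r$ thus yield
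\begin{align*}
J_\gamma\ge\tfrac12+\tfrac32\alpha-0.62(\gamma^2-100)\alpha^2 .
\end{align*}
Taking the supremum over $\alpha$ proves both claims.
\end{IEEEproof}

For instance, at $\gamma=10.01$ every nominally optimal LTI design has $J_\gamma>4.9$, while the controller \eqref{ctrl} has $J_\gamma<0.56$.

\subsection{A trade-off that no admissible controller removes}
Consider a plant with two disturbance components,
\begin{align*}
\dot x=-x-w^{(1)}+u,\qquad y=x+w^{(1)}+w^{(2)},\qquad z=[\,x-r\;\;\;u\,]',
\end{align*}
and a unit step reference. Take $F=0$, $L=0$, and $\bQ=0$. Then $\|\bT_1\|_\infty=1$, so any $\gamma>1$ is allowed. Only $\omega=0$ contributes to \eqref{ip}, and there
\begin{align*}
\bU=\begin{bmatrix}1\\1\end{bmatrix},\qquad\bV=[\,0\;\;{-1}\,],\qquad\bG_s=\begin{bmatrix}-1&0\\0&0\end{bmatrix},\qquad\bZ_*=\frac12\begin{bmatrix}-1\\1\end{bmatrix}.
\end{align*}
It follows that
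\begin{align*}
J_*=\frac12,\qquad J_a=\frac12+\frac1{4\gamma^2-2},\qquad\psi(p)=\frac1{4\gamma^2-4+2p}.
\end{align*}
Since $J_*+\psi(0)>J_a$, Theorem \ref{t:front} shows that the two optima are incompatible. The cause is that a constant $w^{(1)}$ shifts the state but leaves the steady-state measurement unchanged.

\section{Conclusion}\label{s:con}
For a known stationary reference and under the stated regularity assumptions, the worst-case bound of MOCC can be lowered to $\max\{J_a,J_s\}$, exactly when $J_s<J_a$ and within any tolerance otherwise. One gain, driven by the correlation of the residual with the reference, achieves this while keeping the nominal response, the performance under orthogonal disturbances, and the attenuation level. No admissible controller with the same nominal response does better, and Theorem \ref{t:front} describes the remaining trade-off. The optimal value without preview, for references that violate \eqref{szego}, is not determined here; Proposition \ref{p:causal} gives an upper bound for that case.

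\begin{thebibliography}{99}
\bibitem{vid} M. Vidyasagar, \emph{Control System Synthesis: A Factorization Approach}. MIT Press, 1985.
\bibitem{gimc} K. Zhou and Z. Ren, ``A new controller architecture for high performance, robust, and fault-tolerant control,'' \emph{IEEE Trans. Autom. Control}, vol. 46, no. 10, 2001.
\bibitem{mocc} J. Xu, X. Chen, Y. Tan, and K. Zhou, ``Multi-objective complementary control,'' arXiv:2312.09521.
\bibitem{zgbd} K. Zhou, K. Glover, B. Bodenheimer, and J. Doyle, ``Mixed $\mathcal H_2$ and $\mathcal H_\infty$ performance objectives I: Robust performance analysis,'' \emph{IEEE Trans. Autom. Control}, vol. 39, no. 8, 1994.
\bibitem{sds} U. Shaked and C. E. de Souza, ``Continuous-time tracking problems in an $H_\infty$ setting: A game theory approach,'' \emph{IEEE Trans. Autom. Control}, vol. 40, no. 5, 1995.
\bibitem{gershon} E. Gershon, ``$H_\infty$ measurement-feedback tracking with preview,'' in \emph{Proc. ICINCO}, 2018, pp. 325--331.
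\bibitem{lee} B. D. Lee, T. T. C. K. Zhang, H. Hassani, and N. Matni, ``Performance-robustness tradeoffs in adversarially robust linear-quadratic control,'' arXiv:2203.10763.
\bibitem{widrow} B. Widrow and S. D. Stearns, \emph{Adaptive Signal Processing}. Prentice-Hall, 1985.
\bibitem{hsk} B. Hassibi, A. H. Sayed, and T. Kailath, ``$H^\infty$ optimality of the LMS algorithm,'' \emph{IEEE Trans. Signal Process.}, vol. 44, no. 2, 1996.
\bibitem{tmm} T.-T. Tay, I. Mareels, and J. B. Moore, \emph{High Performance Control}. Birkh\"auser, 1998.
\bibitem{ssh} M. Simchowitz, K. Singh, and E. Hazan, ``Improper learning for non-stochastic control,'' in \emph{Proc. Conf. Learning Theory}, 2020.
\bibitem{xtc} J. Xu, Y. Tan, and X. Chen, ``Robust tracking control for nonlinear systems: Performance optimization via extremum seeking,'' arXiv:2304.00138.
\bibitem{li} T. Li, R. Yang, G. Qu, G. Shi, C. Yu, A. Wierman, and S. H. Low, ``Robustness and consistency in linear quadratic control with untrusted predictions,'' arXiv:2106.09659.
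\bibitem{parrott} S. Parrott, ``On a quotient norm and the Sz.-Nagy--Foia\c s lifting theorem,'' \emph{J. Funct. Anal.}, vol. 30, 1978.
\bibitem{zdg} K. Zhou, J. C. Doyle, and K. Glover, \emph{Robust and Optimal Control}. Prentice Hall, 1996.
\bibitem{hoffman} K. Hoffman, \emph{Banach Spaces of Analytic Functions}. Prentice-Hall, 1962.
\end{thebibliography}
\end{document}
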